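# A Sharp Worst-Case Bound on Rotor Angle Measurements for State Observers of Multimachine Power Systems with Lossy Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observer of Bobtsov, Ortega, Nikolaev and Schiffer for the flux-decay model reads the rotor angle, field voltage, active power and reactive power of each of $n$ generators. We determine which of these $4n$ signals are needed in the worst case. We consider strictly resistive-inductive networks, trajectories on which every machine generates and the field voltages obey a known bound, and sensor sets that must serve every known dispatch.

For each $n\ge2$ we construct a network of identical machines, with arbitrarily small loss angles, on which an observer exists if and only if all $n$ rotor angles are measured. The angles alone give finite-time convergence on every network of the class. For $n\ge3$, at least $n-1$ angles remain necessary on an open set of networks. On almost every network, any $n-1$ angles and the other signals determine the steady-state voltages. A second, more artificial network needs $\lfloor (n-1)/3\rfloor$ angles even for one dispatch and exponentially stable equilibria. Finally, in a two-machine example where one machine may absorb power, no observer has a better worst-case rate than open-loop simulation.

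## 1. Introduction

As power systems are run with smaller margins, operators need the internal states of their generators in real time. Dynamic state estimation supplies them from measurements. It is therefore important to know which measurements make reliable estimation possible.

Bobtsov et al. (2020) designed globally convergent observers for the multimachine flux-decay model with lossy lines. They use four signals per generator and an excitation condition on a regressor. They single out the centralized measurement of the rotor angles as the least realistic hypothesis, and leave its removal open. The journal treatment by Ortega et al. (2021) keeps the same measurements. The decentralized design of Lorenz-Meyer et al. (2020) avoids rotor angles by using different sensors, which provide terminal voltages and currents.

Less is known about necessity. Jacobian rank tests, see Kandivalasa and Netto (2026), certify local observability, but do not exclude two separate states with the same outputs. Multiple stable power flows have been known since Korsak (1972), and were studied for lossy networks by Balestra et al. (2019) and Delabays et al. (2022). To show that one particular angle sensor is needed, however, two solutions must share all powers, all field voltages and all the other $n-1$ angles. We know of no earlier example of this kind.

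Our main contribution is a network on which this happens for *every* machine, close to nominal operation. Thus the rotor angle hypothesis cannot be weakened by even one sensor. We also show that, in generating operation, the other $3n$ signals and the excitation condition can be discarded. Two ideas give the main lower bounds.

1. If the admittance matrix is symmetric and unitary, exchanging voltages with conjugate currents preserves all powers. We arrange that this exchange also preserves all field voltages and all angles but one.
2. With two angles unmeasured, the indistinguishable pairs form curves. Perturbing the network leaves one scalar obstruction on each curve, and we make it change sign. This gives a lower bound on an open set of networks.

Section 2 states the problem and Section 3 proves the bounds. Section 4 shows by example what fails when a machine absorbs power. Section 5 lists the remaining questions.

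## 2. System Model and State Observer Problem Formulation

We use the model of Bobtsov et al. (2020), with the swing equation divided by the nominal frequency:

$$
\begin{aligned}
\dot\delta_i&=\omega_i,\\
M_i\dot\omega_i&=-D_i\omega_i+P_{mi}-P_i,\\
\tau_i\dot E_i&=-E_i-X_iQ_i/E_i+v_i,\qquad i=1,\dots,n .
\end{aligned}\tag{1}
$$

Here $\delta_i$ is the rotor angle, $\omega_i$ the speed deviation, $E_i>0$ the internal voltage and $v_i$ the total field voltage. The constants $M_i,D_i,\tau_i,P_{mi}$ and $X_i:=x_{di}-x'_{di}$ are positive.

Let $j$ be the imaginary unit and $V_i:=E_ie^{j\delta_i}$. The powers are

$$
S_i:=P_i+jQ_i=V_i(N\bar V)_i=E_i\,(N(\delta)E)_i ,\tag{2}
$$

where $N(\delta)_{il}:=N_{il}e^{j(\delta_i-\delta_l)}$. The matrix $N$ is complex symmetric. In terms of the shunt parameters, line admittances $Y_{il}$ and loss angles $\alpha_{il}$,

$$
N_{ii}=G_{mii}-jB_{mii},\qquad N_{il}=-jY_{il}e^{j\alpha_{il}} .
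$$

**Assumption 1.** The real matrices $\operatorname{Re}N$ and $\operatorname{Im}N$ are positive definite.

That is, the network consumes active and reactive power at every nonzero voltage. We call such a pair $(N,X)$ a *grid*, and $P_m$ the *dispatch*. Grids form an open subset of a Euclidean space. For $e\in\mathbb R^n$ and $w_i:=e_ie^{j\delta_i}$, symmetry of $N$ gives

$$
e^\top N(\delta)e=w^*(\operatorname{Re}N)w+j\,w^*(\operatorname{Im}N)w .\tag{3}
$$

**Assumption 2.** The trajectory is defined on $[0,\infty)$ and satisfies $P_i(t)>0$ and $|v_i(t)|\le\bar v$, with $\bar v$ known.

An *observer* is any causal map from the measured signals to estimates $(\hat E,\hat\omega)$. It may depend on all parameters.

**Problem Formulation:** Call a subset of the $4n$ signals $\delta_i,v_i,P_i,Q_i$ *sufficient* for a grid if, for all $M,D,\tau,P_m,\bar v$, some observer reading only these signals achieves

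$$
\lim_{t\to\infty}\big(\hat E(t)-E(t),\ \hat\omega(t)-\omega(t)\big)=0
$$

along every trajectory verifying Assumption 2. Find how many rotor angles a sufficient set must contain.

The definition covers all dispatches because sensors are installed once, while the dispatch changes.

## 3. Main Result

We first describe the equilibria that measurements cannot separate. We then construct a grid with many of them and derive a stability test. The bounds follow in Subsection 3.4. Primes always refer to a second state.

### 3.1 Indistinguishable equilibria

**Definition 1.** Let $K\subset\{1,\dots,n\}$. A *$K$-twin* is a pair $V,V'$ with nonzero entries such that $E\ne E'$, $S=S'$, all $P_i>0$, $\delta_i=\delta_i'$ for $i\notin K$, and

$$
(E_i-E_i')(E_iE_i'-X_iQ_i)=0\quad\text{for all } i.\tag{4}
$$

**Lemma 1.** If a grid has a $K$-twin, every sufficient set contains $\delta_k$ for some $k\in K$.

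*Proof.* Condition (4) is equivalent to

$$
E_i+X_iQ_i/E_i=E_i'+X_iQ_i/E_i' .
$$

Take this common value as $v_i$, and take $P_m=P$. Both states are then equilibria of (1), whatever $M,D,\tau$ are. They agree in all the signals except the angles in $K$.

An observer reading none of those angles returns the same estimate for both. For each $i$, the upper limit of its $i$-th voltage error is therefore at least $|E_i-E_i'|/2$ on one of them. ∎

No twin exists for $K=\emptyset$. This follows from the classical uniqueness argument for diagonal matrix scaling and weighted complementarity problems (Marshall and Olkin, 1968; Potra, 2012).

**Lemma 2.** Under Assumption 1, given $\delta$ and positive $P_1,\dots,P_n$, at most one positive vector $E$ produces these active powers.

*Proof.* Let $E,E'$ be two such vectors and $e=E-E'$. By (2) and (3),

$$
0\le \operatorname{Re}\,e^\top N(\delta)e=\sum_ie_i\Big(\frac{P_i}{E_i}-\frac{P_i}{E_i'}\Big)=-\sum_i\frac{P_ie_i^2}{E_iE_i'} .
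$$

Hence $e=0$. ∎

### 3.2 A grid with a voltage-current symmetry

Fix $n\ge2$ and $0<h<\pi/10$, and put

$$
R:=1-\frac2n\sin^2h,\qquad \Gamma:=\frac n2\Big(1+j\,\frac{R+\cos2h}{\sin2h}\Big).
$$

Let $\mathcal G_h$ be given by

$$
N_0:=e^{4jh}\big(I-\mathbf 1\mathbf 1^\top/\bar\Gamma\big),\qquad X_i:=1/\sin2h .\tag{5}
$$

We use the states

$$
V_i(\xi):=\cos(h+\xi_i)\,e^{j\xi_i},
$$

with $\xi$ in the set

$$
\Xi:=\Big\{\xi\in[-h,h]^n:\ \sum_i\sin2\xi_i=0,\ \ \sum_i\sin^2\xi_i=\sin^2h\Big\}=-\Xi .
$$

**Lemma 3.**

(i) $\mathcal G_h$ verifies Assumption 1, and its loss angles lie in $(2h,3h)$.

(ii) For $\xi\in\Xi$, the powers at $V(\xi)$ are $S_i=e^{2jh}\cos(h+\xi_i)\cos(h-\xi_i)$.

(iii) Let $y\in\mathbb R^n\setminus\{0\}$ have zero sum. There is a unique $\xi\in\Xi$ for which $(-\sin2\xi_i)_i$ is a positive multiple of $y$, and it depends continuously on $y$. If $y$ is constant outside a proper subset $K$, let $\xi_c$ be the common value of $\xi_i$ there. Then

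$$
V=V(\xi),\qquad V'=e^{2j\xi_c}V(-\xi)
$$

is a $K$-twin, and

$$
E_i^2-E_i'^2=-\sin2h\,\sin2\xi_i .\tag{6}
$$

*Proof.* (i) Since $0<R<1$, there is $\chi\in(2h,4h)$ with $\cot(\chi/2)=(R+\cos2h)/\sin2h$. Then $1-n/\bar\Gamma=e^{-j\chi}$. So $N_0$ acts as $e^{4jh}$ on $\mathbf 1^\perp$ and as $e^{j(4h-\chi)}$ on $\mathbf 1$. Both numbers lie in the open first quadrant. The off-diagonal entries of $N_0$ equal

$$
-j\,\frac2n\sin(\chi/2)\,e^{j(4h-\chi/2)},
$$

so $\alpha_{il}=4h-\chi/2$.

(ii) We have $V_i=\frac12(e^{-jh}+e^{jh}e^{2j\xi_i})$ and $\sum_ie^{2j\xi_i}=nR$. Also $\Gamma=jn(R+e^{-2jh})/(2\sin2h)$. Therefore

$$
\frac1\Gamma\sum_iV_i=-je^{jh}\sin2h=:F_0,\qquad V_i-F_0=e^{j(2h+\xi_i)}\cos(h-\xi_i).
$$

Substituting in $S_i=e^{4jh}V_i\overline{(V_i-F_0)}$ proves the formula.

(iii) Put $\xi_i=-\frac12\arcsin(cy_i)$. As $c$ goes from $0$ to $\sin2h/\|y\|_\infty$, the sum $\sum_i\sin^2\xi_i$ increases strictly from $0$ to more than $\sin^2h$. This gives existence, uniqueness and continuity.

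The powers in (ii) are even in $\xi$ and invariant under a common rotation. They satisfy $P_i>0$ and $X_iQ_i=E_iE_i'$. Moreover $\delta_i'=2\xi_c-\xi_i=\delta_i$ outside $K$. Finally, (6) is a trigonometric identity, and it shows that $E\ne E'$. ∎

The matrix $N_0$ is symmetric and unitary. Up to a rotation, the twin of $V$ is the conjugate current $N_0\bar V$.

### 3.3 A stability test for lossy grids

At an equilibrium $V$, write a variation as $w_i=V_i(\rho_i+j\eta_i)$ with $\rho,\eta$ real. Define

$$
\mathcal H(w):=w^*(\operatorname{Im}N)w+\sum_i\Big(\frac{E_i^2}{X_i}\rho_i^2+2P_i\rho_i\eta_i-Q_i\eta_i^2\Big).\tag{7}
$$

For lossless networks this is the Hessian of the usual energy function. See Sharafutdinov et al. (2018) for stability criteria in that case. Below, stability is understood modulo a common rotation of the angles.

**Lemma 4.** Suppose that, at each of finitely many equilibria, $\mathcal H$ is positive definite on $\{\eta_n=0\}$. Then there are positive $M,D,\tau$ for which all of them are locally exponentially stable.

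*Proof.* Measure the angles relative to machine $n$, so that $\eta_n=0$. With $Z_i:=V_i(N\bar w)_i$, the variation of (2) is $dS_i=S_i(\rho_i+j\eta_i)+Z_i$. For $M=0$, the linearization of (1) is thus

$$
\begin{aligned}
D_i\dot\eta_i&=-P_i\rho_i+Q_i\eta_i-\operatorname{Re}Z_i+(D_i/D_n)\,dP_n, && i<n,\\
(\tau_iE_i^2/X_i)\,\dot\rho_i&=-(E_i^2/X_i)\rho_i-P_i\eta_i-\operatorname{Im}Z_i, && i\le n .
\end{aligned}
$$

Fix $\tau$ and $D_1,\dots,D_{n-1}$, and first set $1/D_n=0$. Since

$$
\sum_i(\eta_i\operatorname{Re}Z_i+\rho_i\operatorname{Im}Z_i)=\operatorname{Im}(w^\top N\bar w)=w^*(\operatorname{Im}N)w,
$$

the function $\frac12\sum_{i<n}D_i\eta_i^2+\frac12\sum_i\tau_iE_i^2\rho_i^2/X_i$ has derivative $-\mathcal H$. The system is Hurwitz, and remains so for all large finite $D_n$.

Now put $M_i=\varepsilon$. The speeds are fast variables with Hurwitz matrix $-\operatorname{diag}(D_i)$. A linear singularly perturbed system with Hurwitz slow and fast parts is Hurwitz for all small $\varepsilon>0$ (Kokotović et al., 1986, Ch. 2). As there are finitely many equilibria, one choice of $D_n$ and $\varepsilon$ serves them all. ∎

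### 3.4 Bounds on the number of rotor angle measurements

The first proposition settles the worst case.

**Proposition 1.** Let $n\ge2$.

(i) For every grid, the $n$ rotor angles alone are sufficient, with convergence in finite time.

(ii) A set of signals is sufficient for $\mathcal G_h$ if and only if it contains all $n$ rotor angles. If $\delta_k$ is missing, there is a dispatch for which every observer has

$$
\limsup_{t\to\infty}|\hat E_k(t)-E_k(t)|\ge\frac{\sin^2h}{\sqrt2}
$$

on one of two equilibria. At both, the voltages lie in $[\cos2h,1]$, the angle differences are at most $2h$, and every machine has power factor $\cos2h$.

*Proof.* (i) By (3), $\sum_iQ_i\ge0$. Hence

$$
\frac{d}{dt}\sum_i\frac{\tau_iE_i^2}{X_i}\le\sum_i\frac{\bar v^2-E_i^2}{X_i}.
$$

After a finite time, $E$ is therefore bounded by a constant computable from the parameters. By (1) and (2), the same holds successively for $P$, $\dot E$, $\omega$, $\dot\omega$, $\dot P$ and $\ddot\omega$. So each $\ddot\delta_i$ is eventually Lipschitz with a known constant $L$.

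Levant (2003) gives, for each $L$, a third-order differentiator with the following property. If the second derivative of its input is $L$-Lipschitz, then from any initial condition it returns the first two derivatives exactly after a finite time. Its right-hand side grows at most linearly, so it cannot escape during the initial transient.

Applied to $\delta_i$, it yields, after a finite time, the exact values of $\omega_i$ and

$$
P_i=P_{mi}-M_i\ddot\delta_i-D_i\dot\delta_i .
$$

Let $\hat E$ be the vector determined in Lemma 2 by $\delta$ and the estimated powers. Put $\hat E=0$ if these powers are not all positive or no such vector exists. Then $\hat E=E$ after a finite time.

(ii) Apply Lemma 3(iii) with $y_k=n-1$ and $y_i=-1$ for $i\ne k$. This gives a $\{k\}$-twin with the stated voltages, angles and power factors.

From $|\sin2\xi_k|=(n-1)|\sin2\xi_c|$ we get $|\xi_k|\ge|\xi_c|$, and then $|\sin\xi_k|\ge(n-1)|\sin\xi_c|$. The definition of $\Xi$ now gives $\sin^2\xi_k\ge\frac12\sin^2h$. Consequently

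$$
|E_k-E_k'|=2\sin h\,|\sin\xi_k|\ge\sqrt2\,\sin^2h .
$$

The claims follow from (i) and the proof of Lemma 1. ∎

The grid $\mathcal G_h$ is exactly symmetric. The next result shows that this symmetry accounts for at most one sensor in the lower bound.

**Proposition 2.** Let $n\ge3$.

(i) Every neighbourhood of $\mathcal G_h$ contains a nonempty open set of grids that have a $\{k,l\}$-twin for every pair $k\neq l$. On these grids, every sufficient set contains at least $n-1$ rotor angles.

(ii) Lebesgue-almost every grid has no $\{k\}$-twin for any $k$. On such a grid, $P,Q,v$ and any $n-1$ angles determine the voltages at every generating equilibrium.

*Proof of (i).* Choose $\mu\in\mathbb R^n$ such that, for each pair $k\ne l$, the numbers $\mu_k$, $\mu_l$ and the mean of the other entries are distinct. This excludes only finitely many hyperplanes. Consider the grids $p_\theta=(N_\theta,X)$, with $X$ as in (5) and

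$$
N_\theta:=e^{4jh}\big(\operatorname{diag}(a_i)-\mathbf 1\mathbf 1^\top/\bar\Gamma\big),\qquad a_i:=e^{j\theta\mu_i}.
$$

*Step 1: a curve of twins.* Fix $k\neq l$. Label the sets $\{k\}$, $\{l\}$ and their complement as $A_1,A_2,A_3$, so that the means of $\mu$ on them satisfy $\bar\mu_1<\bar\mu_2<\bar\mu_3$.

For $s\in[0,1]$, let $y$ be constant on each of these sets, with respective sums $s,-1,1-s$. Lemma 3(iii) gives a $\{k,l\}$-twin. By (6), the vector with entries $g_i:=E_i^2-E_i'^2$ is a positive multiple of $y$. In particular, all $g_i\ne0$ when $0<s<1$.

For a grid $p=(N,X)$ and a real slack variable $\kappa$, compute the powers with the matrix

$$
N+e^{4jh}\Big(\frac1{\bar\Gamma}-\frac1{\bar\Gamma+\kappa}\Big)\mathbf 1\mathbf 1^\top .
$$

Put $F:=\sum_iV_i/(\Gamma+\kappa)$, define $F'$ likewise, and set $\delta_i'=\delta_i$ for $i\ne k,l$. Consider the equations

$$
S=S',\qquad X_iQ_i=E_iE_i',\qquad F=F_0,\qquad \sum_{A_1}g_i+s\sum_{A_2}g_i=0 .\tag{8}
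$$

These are $3n+3$ real equations in the $3n+3$ unknowns $z=(E,E',\delta,\delta_k',\delta_l',\kappa)$. At $p_0=\mathcal G_h$, the twin above solves them with $\kappa=0$. Call it the base solution. Any nearby solution with $\kappa=0$ is a $\{k,l\}$-twin of $p$.

*Step 2: three identities.* For $p=p_\theta$, define

$$
W_i:=e^{-4jh}S_i,\quad \sigma_i:=\frac{W_i}{E_iE_i'},\quad r_i:=1-|\sigma_i|^2,\quad m_i:=E_i^2+E_i'^2,
$$

and $f:=|F|^2$, $f':=|F'|^2$. Equation (2) reads

$$
V_i\bar F=a_iE_i^2-W_i .\tag{9}
$$

Summing (9) over $i$, and taking its squared modulus, give respectively

$$
(\Gamma+\kappa)f=\sum_i(a_iE_i^2-W_i),\qquad f=m_i-r_iE_i'^2-2\operatorname{Re}(\bar a_iW_i).
$$

When $S=S'$, the same equations hold with the two states exchanged. Taking differences and sums, and using $2\operatorname{Re}\Gamma=n$, we obtain

$$
(\Gamma+\kappa)(f-f')=\sum_ia_ig_i,\qquad f-f'=r_ig_i,
$$

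$$
2\kappa(f+f')=\sum_i\big[(r_i+2\operatorname{Re}a_i-2)\,m_i+4\operatorname{Re}\big((\bar a_i-1)W_i\big)\big].
$$

For general $z$, these hold up to smooth multiples of the real and imaginary parts of $S-S'$. They may therefore be differentiated along any solution $(dz,d\theta)$ of the linearization of (8).

At the base solution, $a_i=1$, $\sigma_i=e^{-2jh}$, $r_i=0$ and $f=f'=\sin^22h$. Thus

$$
\begin{aligned}
\Gamma\,d(f-f')&=\sum_idg_i+j\,d\theta\sum_i\mu_ig_i,\\
d(f-f')&=g_i\,dr_i,\\
4f\,d\kappa&=\sum_im_i\,dr_i+4\,d\theta\sum_i\mu_i\operatorname{Im}W_i .
\end{aligned}\tag{10}
$$

*Step 3: the Jacobian of (8) in $z$ is invertible for $0<s<1$.* Let $dz$ be in its kernel, with $d\theta=0$. Since $\operatorname{Im}\Gamma>0$, (10) gives successively

$$
d(f-f')=0,\qquad \sum_idg_i=0,\qquad dr_i=0,\qquad d\kappa=0 .
$$

The second equation in (8) says that $\operatorname{Im}(e^{4jh}\sigma_i)=\sin2h$. This line meets the unit circle transversally at $e^{-2jh}$, so $d\sigma_i=0$.

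Next, (9) and its primed version read

$$
e^{j\delta_i}\bar F=E_i-\sigma_iE_i',\qquad e^{j\delta_i'}\bar F'=E_i'-\sigma_iE_i .
$$

Since $dF=0$ and $\sigma_i\notin\mathbb R$, the first equation determines $dE_i$ and $dE_i'$:

$$
dE_i=-\sin(h+\xi_i)\,d\delta_i,\qquad dE_i'=\sin(h-\xi_i)\,d\delta_i .
$$

Hence

$$
dg_i=-2\sin2h\cos2\xi_i\,d\delta_i,\qquad dV_i=je^{jh}e^{2j\xi_i}\,d\delta_i .
$$

For $|\sigma_i|=1$, the product $(E_i-\sigma_iE_i')(E_i'-\sigma_iE_i)$ equals $-\sigma_i|E_i-\sigma_iE_i'|^2$. Its argument is stationary, so $d\delta_i+d\delta_i'$ does not depend on $i$. It follows that $d\delta_i$, and with it $dg_i$, is the same for all $i\ne k,l$.

The last equation of (8) and $\sum_idg_i=0$ now force $dg=cg$ for some real $c$. That is, $d\delta_i=\frac c2\tan2\xi_i$. Finally, $dF=d\kappa=0$ gives $\sum_ie^{2j\xi_i}d\delta_i=0$. Taking imaginary parts,

$$
c\sum_i\sin2\xi_i\tan2\xi_i=0 .
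$$

So $c=0$, and $d\delta=dE=dE'=0$. Since $d\delta_i+d\delta_i'$ vanishes for $i\ne k,l$, it vanishes for $k$ and $l$ too. Thus $dz=0$.

*Step 4: the slack changes sign.* Over any compact subinterval of $(0,1)$, the implicit function theorem gives a smooth solution $z(p,s)$ of (8) for $p$ near $p_0$, with $\kappa(p_0,s)=0$. By (10),

$$
4f\,\frac{\partial\kappa(p_\theta,s)}{\partial\theta}\Big|_{\theta=0}
=\frac{\sum_i\mu_ig_i}{\operatorname{Im}\Gamma}\,\sum_i\frac{m_i}{g_i}+4\sum_i\mu_i\operatorname{Im}W_i .\tag{11}
$$

The last term is bounded in $s$. As $s\to0$, we have $g_i\to0^+$ on $A_1$, and as $s\to1$ the same holds on $A_3$. The other $g_i$ have nonzero limits. So $\sum_im_i/g_i\to+\infty$ at both ends.

Meanwhile, $\sum_i\mu_ig_i$ tends to a positive multiple of $\bar\mu_3-\bar\mu_2>0$ as $s\to0$, and of $\bar\mu_1-\bar\mu_2<0$ as $s\to1$. Hence (11) is positive at some $s_0$ and negative at some $s_1>s_0$. For all small $\theta>0$,

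$$
\kappa(p_\theta,s_0)>0>\kappa(p_\theta,s_1).
$$

Take $\theta$ small enough for all the finitely many pairs $k,l$. The inequalities persist for $p$ in a neighbourhood of $p_\theta$. For each such $p$ and each pair, $\kappa(p,\cdot)$ has a zero, which is the required twin. Lemma 1 completes the proof of (i).

*Proof of (ii).* Fix $k$, the nonempty set $A=\{i:E_i\ne E_i'\}$, and an index $q\in A$. Multiplying both states of a twin by the same nonzero complex number gives another twin, so assume $V_1=1$. The pair then has $2n+|A|-1$ real coordinates. The equation $S_i=S_i'$ is

$$
\sum_lN_{il}\,(V_i\bar V_l-V_i'\bar V_l')=0 .
$$

For $i\notin A$, the coefficient of $N_{iq}$ is nonzero, because $E_iE_q\ne E_i'E_q'$. Solve for $N_{iq}$. Then, for $i\in A$, solve for $N_{ii}$, and obtain $X_i=E_iE_i'/Q_i$ from (4).

In this way $2n+|A|$ real coordinates of the grid are smooth functions of its other coordinates and of $2n+|A|-1$ further variables. Such grids form a null set. There are finitely many choices of $k$ and $A$. ∎

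One might hope to save the angle sensors by asking for convergence only at stable operating points. A linear lower bound survives this restriction.

**Proposition 3.** Let $n\ge4$ and $J=\lfloor (n-1)/3\rfloor$. There is a system (1) verifying Assumption 1, with one dispatch and one constant $v$, that has $2^J$ locally exponentially stable generating equilibria with the same $P$ and $Q$. For each of $J$ machines $k$, two of these equilibria form a $\{k\}$-twin. An observer that converges at all of them must read these $J$ angles.

*Proof.* Split the first $3J$ machines into triples. Each triple has two positions, $U$ and $U'=U+4\cdot\mathbf 1$, with the following data.

| Member | $U_i$ | $U_i'$ | $S_i$ | $1/X_i$ | $b_i$ | $c_i$ |
|---|---|---|---|---|---|---|
| 1 | $3j$ | $4+3j$ | $750+75j$ | $5$ | $26+43j$ | $-104-172j$ |
| 2 | $1$ | $5$ | $70+10j$ | $2$ | $-14-2j$ | $84+12j$ |
| 3 | $8$ | $12$ | $96+768j$ | $8$ | $-1-8j$ | $20+160j$ |

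Here $b_i=-S_i/(U_iU_i')$ and $c_i=-b_i(2\operatorname{Re}U_i+4)$. In both positions, therefore,

$$
S_i=V_i(b_i\bar V_i+c_i).\tag{12}
$$

Also $X_iQ_i=|U_i||U_i'|$. Over a triple, $\sum c_i=0$ and $\sum b_i=11+33j$.

For $i>3J$, set $V_i=X_i=1$. For $3J<i<n$, also set $U_i=S_i=c_i=1$ and $b_i=0$. Choosing a position for each triple gives $2^J$ states.

Let $\mathcal K\subset\mathbb C^{n-1}$ be spanned by the indicator vectors of the triples. Let $\Pi$ be the orthogonal projector onto $\mathcal K^\perp$, which is a real matrix. For $\beta,\lambda>0$, define

$$
N=\begin{bmatrix}\operatorname{diag}(b_i)+(1+j)\beta\Pi&q\\ q^\top&(1+j)\lambda\end{bmatrix},\qquad q:=c-(1+j)\beta\,\Pi\bar U .
$$

The first $n-1$ entries of each state differ from $U$ by a real vector of $\mathcal K$. Both $\Pi$ and $q^\top$ annihilate $\mathcal K$. By (12), all the states have the prescribed $S_i$ for $i<n$, and they share one value of $S_n$. For large $\lambda$ we have $P_n>0$.

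Condition (4) holds, so all these states are equilibria for the same $P_m$ and $v$. Switching one triple changes its voltages, but only the angle of its first member.

Now evaluate (7) at a variation equal to $x+jy$ on one triple and zero elsewhere. The first term is $33(x^2+y^2)$. The three members contribute the following.

| Member | At $U$ | At $U'$ |
|---|---|---|
| 1 | $-\frac{25}3x^2-\frac{500}3xy+5y^2$ | $\frac1{25}(-667x^2+612xy+717y^2)$ |
| 2 | $2x^2+140xy-10y^2$ | $2x^2+\frac{28}5xy-\frac25y^2$ |
| 3 | $8x^2+3xy-12y^2$ | $8x^2+\frac43xy-\frac{16}3y^2$ |

The totals are

$$
\tfrac13(104x^2-71xy+48y^2)\quad\text{and}\quad\tfrac4{75}(306x^2+589xy+1049y^2),
$$

both positive definite. On $\mathcal K$ there are no cross terms between triples. So the forms of $\operatorname{Re}N$ and $\operatorname{Im}N$, and all $2^J$ forms $\mathcal H$, are positive definite on $\mathcal K\times\{0\}$.

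On $\{w_n=0\}$, each of these forms depends on $\beta$ only through the term $\beta|\Pi w|^2$. By Finsler's lemma, a form that is positive definite on $\ker\Pi$ becomes positive definite when a large multiple of $|\Pi w|^2$ is added. Fix such a $\beta$.

On $\{\eta_n=0\}$, the forms $\mathcal H$ depend on $\lambda$ only through $\lambda|w_n|^2$, as do the forms of $\operatorname{Re}N$ and $\operatorname{Im}N$ on all of $\mathbb C^n$. The same lemma, with $\lambda$ large, gives Assumption 1 and the hypothesis of Lemma 4. ∎

Three comments clarify the scope of these results.

**(R1)** In Propositions 1 and 2, the dispatch that defeats an observer depends on which angles are missing. The equilibria there have positive synchronizing coefficients, since $|\delta_i-\delta_l+\alpha_{il}|<\pi/2$, but we do not claim that they are stable. Proposition 3 gives stability and a single dispatch, at the price of a less realistic network.

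**(R2)** The lower bounds remain valid if all speeds are measured as well. They do not apply to current sensors, because $E_i=|S_i|/|I_i|$ for the stator current $I_i$. This is consistent with Lorenz-Meyer et al. (2020).

**(R3)** Bobtsov et al. (2020) ask whether their excitation condition $\Delta\notin\mathcal L_2$ holds in practice. Under Assumption 1 it never does. The error $e$ of an open-loop copy of the voltage dynamics obeys

$$
\tau_i\dot e_i=-e_i-X_i\operatorname{Im}(N(\delta)e)_i .
$$

With $w$ as in (3),

$$
\frac12\frac d{dt}\sum_i\frac{\tau_ie_i^2}{X_i}=-\sum_i\frac{e_i^2}{X_i}-w^*(\operatorname{Im}N)w .\tag{13}
$$

Its transition matrix $\Phi$ thus decays exponentially. Their $\Delta$ is the determinant of a stably filtered product of a bounded matrix with $\Phi$, so it decays exponentially too.

## 4. A Two-Machine Example

By (13), measuring $\delta$ and $v$ gives exponential convergence of the voltage estimate whatever the signs of the $P_i$. Proposition 1(i) gives finite-time convergence when all $P_i>0$. Without this sign condition, even the full measurement set may not improve on the open-loop rate.

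Take $n=2$ and

$$
N=(1+j)\Lambda,\qquad \Lambda=\begin{bmatrix}5&-4\\-4&5\end{bmatrix},
$$

with $X_i=\frac16$, $\tau=(\frac12,\frac32)$, $M_i=D_i=1$ and $P_m=(61,1)$.

**Proposition 4.** For this system, the open-loop copy has voltage error $O(e^{-t})$ along every trajectory. There are two trajectories, with $E,\omega,v$ bounded and $P_2<0$, such that every observer reading $\delta,v,P,Q$ satisfies

$$
\limsup_{t\to\infty}e^t\,|\hat E(t)-E(t)|\ge\sqrt5
$$

on one of them.

*Proof.* The matrix

$$
6I+\Lambda-\operatorname{diag}(3,9)=\begin{bmatrix}8&-4\\-4&2\end{bmatrix}
$$

is positive semidefinite. By (13), $3e_1^2+9e_2^2$ decays at least as fast as $e^{-2t}$.

For the lower bound, take $\delta_1=\delta_2$ and $\omega_1=\omega_2=13+9e^{-2t}$, with the positive voltages

$$
E^\pm(t)=\sqrt{4+e^{-2t}}\begin{bmatrix}2\\1\end{bmatrix}\pm e^{-t}\begin{bmatrix}1\\2\end{bmatrix}.
$$

For either sign, $P_i=Q_i=E_i(\Lambda E)_i$ gives

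$$
P_1=48+9e^{-2t},\qquad P_2=-12+9e^{-2t}.
$$

Both swing equations hold. The term $e^{-t}(1,2)^\top$ solves the unforced voltage equation, so the same bounded $v$ produces $E^+$ and $E^-$. All measurements coincide, while $|E^+-E^-|=2\sqrt5\,e^{-t}$. ∎

In particular, the excitation hypothesis in the finite-time result of Bobtsov et al. (2020) cannot simply be deleted, whatever observer is used.

## 5. Concluding Remarks and Future Research

For strictly resistive-inductive grids in generating operation, with a known bound on the field voltages, a subset of the $4n$ signals serves every grid and dispatch exactly when it contains all $n$ rotor angles. One symmetric grid near nominal operation already requires all of them. An open set of nearby grids requires at least $n-1$.

We leave three questions unanswered.

- Proposition 2(ii) concerns equilibria only. We do not know whether $n-1$ angles and the other signals suffice along all trajectories of almost every grid.
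- If convergence is required only at exponentially stable equilibria, the worst-case number of angles lies between $\lfloor (n-1)/3\rfloor$ and $n$. Its exact value is open.
- The observer of Proposition 1(i) differentiates the angles twice. It would be useful to quantify how much the power measurements reduce its sensitivity to noise.
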